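# The price of white noise in numerical differentiation by orthogonal polynomials: convex bodies and power cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Naumova and Pereverzev observed that, in the Hilbert scale of Legendre polynomials, white noise and deterministic noise of the same intensity $\delta$ allow the same order of accuracy in numerical differentiation. We ask which property of the interval is responsible. We study the $L_2$-recovery of gradients in the scale $W_2^\mu$ generated by the orthogonal polynomials of a domain in $\mathbb R^d$, with Gaussian white noise. On every convex body, and on every bounded Lipschitz domain with interior and exterior tangent balls on a boundary set of positive measure, the optimal error for $\mu>2$ has order $\delta^{(\mu-2)/(\mu+(d-1)/2)}$. The deterministic order is $\delta^{(\mu-2)/\mu}$, so the price of white noise is the dimension of the boundary. On the cusp $\{0<s<1,\ |z|<s^\kappa\}$ with $d\ge2$, $\kappa>1$ and $\mu>2\kappa$, the two orders agree exactly when $\kappa>\mu(d+3)/(4\mu+2d-2)$. On all these domains, adaptation to unknown $\mu$ costs a logarithmic factor exactly when white noise costs nothing, and we determine this factor.

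**Keywords.** Numerical differentiation, orthogonal polynomials, white noise, Markov inequality, cusps, adaptive parameter choice.

**Mathematics Subject Classification.** 65D25, 41A17, 42C05, 62G05.

## 1 Introduction and overview

Suppose that the gradient of a function $y$ on a bounded domain $\Omega\subset\mathbb R^d$ is to be recovered from
$$y_\delta=y+\delta\xi .$$
We write $\|\cdot\|_A$ for the norm of $L_2(A)$, and $\|\cdot\|=\|\cdot\|_\Omega$. The noise is *deterministic* if $\xi$ is an arbitrary element with $\|\xi\|\le1$. It is *white* if its coefficients in an orthonormal basis are independent standard Gaussian variables. White noise has infinite energy and usually lowers the attainable accuracy [17]. On periodic Sobolev classes of smoothness $\mu$, for example, it changes the exponent of $\delta$ from $(\mu-1)/\mu$ to $(\mu-1)/(\mu+d/2)$.

Lu, Naumova and Pereverzev [16] found an exception. In the scale generated by the Legendre polynomials on $(-1,1)$, differentiated partial sums have error $O(\delta^{(\mu-2)/\mu})$ under both noises. They tentatively attributed this to correlations between the coefficients of the propagated noise. They also gave an adaptive choice of the truncation level, which loses a factor $\sqrt{\log(1/\delta)}$.

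Both the method and the scale make sense on any bounded domain. Let $\Pi_n$ be the space of polynomials of total degree at most $n$, and let $S_n$ be the orthogonal projection of $L_2(\Omega)$ onto it, with $S_{-1}=0$. Put $D_n=\nabla S_n$, and define $W_2^\mu$ by the norm
$$\|y\|_\mu^2=\sum_{k\ge0}(k+1)^{2\mu}\|(S_k-S_{k-1})y\|^2 .$$
The optimal errors are
$$\mathcal E^{\rm det}_\mu=\inf_\Psi\sup_{\|y\|_\mu\le1,\ \|\xi\|\le1}\|\nabla y-\Psi(y_\delta)\|,\qquad
\mathcal E^{\rm wh}_\mu=\inf_\Psi\sup_{\|y\|_\mu\le1}\big(\mathbb E\|\nabla y-\Psi(y_\delta)\|^2\big)^{1/2},$$
where $\Psi$ ranges over all measurable methods. We call white noise *free* if $\mathcal E^{\rm wh}_\mu\asymp\mathcal E^{\rm det}_\mu$ as $\delta\to0$. Our question is how this property depends on the shape of $\Omega$.

Call a boundary point *$\rho$-regular* if it lies on the boundaries of two open balls of radius $\rho$, one contained in $\Omega$ and one disjoint from it. We answer the question for two families of domains.

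**(I)** $\Omega$ is a bounded Lipschitz domain, $d\ge1$, and for some $\rho>0$ its $\rho$-regular points have positive surface measure. Here we set $\kappa=1$.

**(II)** $\Omega=\{(s,z)\in\mathbb R\times\mathbb R^{d-1}:0<s<1,\ |z|<s^\kappa\}$, where $d\ge2$ and $\kappa>1$.

Family (I) contains every Lipschitz domain with a $C^2$ piece of boundary. By Alexandrov's theorem on second differentiability, it also contains the interior of every convex body. For $d=1$, surface measure means counting measure.

Throughout, $\mu>2\kappa$, $L=\log(1/\delta)$, and
$$\kappa_*=\frac{\mu(d+3)}{4\mu+2d-2},\qquad \alpha=1-\frac{2\kappa}{\mu},\qquad \beta=1-\frac{2\kappa_*}{\mu}=\frac{\mu-2}{\mu+(d-1)/2}.$$
Note that $\kappa_*=1$ for $d=1$, while $1<\kappa_*<(d+3)/4$ for $d\ge2$. For both families we prove
$$\mathcal E^{\rm det}_\mu\asymp\delta^\alpha,\qquad
\mathcal E^{\rm wh}_\mu\asymp\begin{cases}(\delta\sqrt L)^{\alpha}&\text{if } d\ge2\text{ and }\kappa=\kappa_*,\\ \delta^{\min(\alpha,\beta)}&\text{otherwise.}\end{cases}\tag{1.1}$$
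In family (I) the white noise exponent is $\beta$, in which $d-1$ takes the place usually occupied by $d$. The effect seen in [16] thus occurs because the boundary of an interval has dimension zero. It returns in every dimension on a cusp with $\kappa>\kappa_*$, where the tip dominates the error under both noises.

We also construct one method, independent of $\mu$, with error
$$O\big(\delta^\beta+(\delta\sqrt L)^\alpha\big).\tag{1.2}$$
This has the order of $\mathcal E^{\rm wh}_\mu$ exactly when white noise is not free. When white noise is free, we show that no adaptive method can avoid the logarithm in (1.2).

The analysis rests on two quantities. For $A\subset\Omega$ and an $L_2(\Omega)$-orthonormal basis $\{P_j\}$ of $\Pi_n$, put
$$M_n(A)=\max_{p\in\Pi_n,\ \|p\|\le1}\|\nabla p\|_A,\qquad H_n(A)^2=\sum_j\|\nabla P_j\|_A^2=\mathbb E\|D_n\xi\|_A^2 .$$
We omit $A$ when $A=\Omega$. These operator and Hilbert–Schmidt norms measure the propagation of deterministic and of white noise. Both are nondecreasing in $n$, $M_n(A)\le H_n(A)$, and $H_n(A)^2$ is additive in $A$.

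The Markov factor $M_n$ is well studied. It is $O(n^2)$ on Lipschitz domains [8]. The exponent $2\kappa$ for power cusps goes back to [7] in the uniform norm; see [1, 12] for $L_p$. The quantity $H_n$ appears in average Markov factors, studied by Bos [3] on the interval. The closest multivariate result we know is that of Li, Wang and Wang [15], who proved $H_n^2=O(n^{d+3})$ on the ball, with doubling weights, by means of localized kernels. Our argument needs no explicit orthogonal polynomials.

The later work on the Legendre method that we know concerns deterministic noise on the interval or the square [13, 18]. Cusps have been treated in pointwise density estimation over Hölder-type classes [2]. For linear functionals, the agreement of the two noise models [6] and the logarithmic price of adaptation [14] are classical. Under $L_2$-loss, such a price is known for severely ill-posed problems [20].

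Sections 2 and 3 estimate $M_n$ and $H_n$ for the two families. Section 4 proves (1.1), and Section 5 treats adaptation. Section 6 shows that on mild cusps the degree must vary with the location. Positive constants $c,C$ may depend on $\Omega$ and $\mu$, and $\delta$ is always sufficiently small. A *dyadic* number is one of $1,2,4,\dots$

## 2 Noise propagation on Lipschitz domains

We first show that the propagated white noise is a boundary quantity. Let $K_n(x,x')=\sum_jP_j(x)P_j(x')$, and let $\nu$ and $\sigma$ be the outer normal and the surface measure.

**Lemma 2.1.** *On every bounded Lipschitz domain,*
$$H_n^2=\frac12\int_{\partial\Omega}\int_{\partial\Omega}K_n(x,x')^2\,\nu(x)\cdot\nu(x')\,d\sigma(x)\,d\sigma(x').\tag{2.1}$$

*Proof.* We use a trace identity familiar from the theory of Volterra operators [9]. The restriction $T_i$ of $\partial_i$ to $\Pi_n$ is nilpotent. Hence $\operatorname{tr}T_i^2=0$ and $\|T_i+T_i^*\|_{\rm HS}^2=2\|T_i\|_{\rm HS}^2$. By the divergence theorem, the matrix of $T_i+T_i^*$ has entries $\int_{\partial\Omega}P_jP_k\nu_i\,d\sigma$. Square these entries and sum over $i,j,k$. □

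On $(-1,1)$, formula (2.1) gives the exact value
$$H_n^2=K_n(1,1)^2-K_n(1,-1)^2=\tfrac14n(n+1)^2(n+2).$$
Here each $T_i+T_i^*$ has rank at most two, whatever the degree.

**Lemma 2.2.** *On every bounded Lipschitz domain, $M_n\le Cn^2$ and $H_n\le Cn^{(d+3)/2}$ for $n\ge1$.*

*Proof.* The first inequality is Goetgheluck's theorem [8].

Near a boundary point, choose coordinates in which $\Omega$ lies below a Lipschitz graph $x_d=\psi(x')$ with $\psi(0)=0$. Let
$$G=\{|x'|<a,\ -h<x_d<\psi(x')\}\subset\Omega,\qquad x_0=(0,-h/2).$$
If $a/h$ is small, then $G$ is a Lipschitz domain and $(x-x_0)\cdot\nu\ge c$ almost everywhere on $\partial G$. The tops of finitely many such sets cover $\partial\Omega$. With $V=(x-x_0)\cdot\nabla$, the divergence theorem gives
$$c\int_{\partial G}p^2\,d\sigma\le d\|p\|_G^2+2\int_Gp\,Vp\,dx.\tag{2.2}$$
Applying the Markov inequality on each $G$, we obtain
$$\int_{\partial\Omega}p^2\,d\sigma\le Cn^2\|p\|^2,\qquad p\in\Pi_n.\tag{2.3}$$

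Next, $V$ maps $\Pi_n$ into itself and is diagonal in the monomials centred at $x_0$, with eigenvalues in $[0,n]$. Sum (2.2) over an $L_2(G)$-orthonormal basis of $\Pi_n$. For the kernel $K_n^G$ of $G$ this gives
$$c\int_{\partial G}K_n^G(x,x)\,d\sigma\le(d+2n)\dim\Pi_n\le Cn^{d+1}.$$
Since $K_n(x,x)=\max\{p(x)^2:p\in\Pi_n,\ \|p\|\le1\}\le K_n^G(x,x)$, we get $\int_{\partial\Omega}K_n(x,x)\,d\sigma\le Cn^{d+1}$.

Finally, apply (2.3) to $K_n(x,\cdot)$, whose squared norm is $K_n(x,x)$. Then (2.1) yields $H_n^2\le Cn^2\cdot n^{d+1}$. □

For lower bounds we use needle polynomials (compare [11]). Define polynomials of degrees $m-1$ and $2m-1$ by
$$F_m(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2,\qquad \Phi_m(t)=m^2tF_m(t)^2 .$$
On $[0,1]$ they satisfy
$$0\le\Phi_m(t)\le F_m(t)\le\min\{1,(m^2t)^{-1}\},\qquad F_m(t)\ge4/\pi^2\ \text{ for }t\le m^{-2}.\tag{2.4}$$

**Lemma 2.3.** *Let $\zeta$ be a $\rho$-regular point of a bounded open set $G$, where $\rho\le1$. Let $\nu_0$ be the inner normal at $\zeta$, and let $e$ be a unit vector with $e\cdot\nu_0\ge\rho$. For every integer $m\ge1$ there is $q\in\Pi_{(2d+4)m}$ such that*
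$$\|q\|_G\le1,\qquad \|\partial_eq\|_{G\cap B(\zeta,1/(256m))}\ge cm^2 .$$
*The constant $c$ depends only on $d$, $\rho$ and $\operatorname{diam}G$.*

*Proof.* Take $\zeta=0$, so that the two balls have centres $\pm\rho\nu_0$. With $R=(\operatorname{diam}G+2)^2$, put
$$\ell(x)=\frac{|x+\rho\nu_0|^2-\rho^2}{R},\qquad h(x)=\frac{|x|^2}{R},\qquad q_0=\Phi_m(\ell)\,F_m(h)^d .$$
Both $\ell$ and $h$ map $G$ into $[0,1]$, and $q_0\in\Pi_{(2d+4)m}$.

Write $x\in G$ as $-\rho\nu_0+t\omega$ with $t\ge\rho$ and $|\omega|=1$. Then $\ell\ge c(t-\rho)$. Also $|x|\ge\rho|\omega-\nu_0|$, because projection onto the exterior ball is a contraction. By (2.4),
$$\|q_0\|_G^2\le C\int_0^\infty\min\{1,(m^2t)^{-2}\}\,dt\int_{S^{d-1}}\min\{1,(m|\omega-\nu_0|)^{-4d}\}\,d\omega\le Cm^{-d-1}.$$

Now consider the points
$$x=w+te,\qquad w\perp\nu_0,\quad |w|\le\epsilon/m,\quad \epsilon^{3/2}m^{-2}\le t\le\epsilon m^{-2}.$$
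For small $\epsilon$ they satisfy $|x|^2\le4\epsilon^2m^{-2}<2\rho\,x\cdot\nu_0$. They therefore lie in the interior ball and in $B(0,1/(256m))$. At these points $\ell\asymp t$ and $\ell,h\le m^{-2}$. Hence $q_0\asymp m^2t$, with constants independent of $\epsilon$ and $m$.

Fix $\epsilon$ so small that $q_0$ increases by at least a positive constant along each segment $w={\rm const}$. The Cauchy–Schwarz inequality gives $\int|\partial_eq_0|^2dt\ge cm^2$ on each segment. Integration in $w$ gives $cm^{3-d}$. Thus $q=q_0/\|q_0\|_G$ has the required properties. □

**Theorem 2.4.** *In case (I), $M_n\asymp n^2$ and $H_n\asymp n^{(d+3)/2}$.*

*Proof.* The upper bounds are Lemma 2.2. A ball of radius $1/m$ carries surface measure at most $Cm^{1-d}$. A maximal $1/m$-separated set of $\rho$-regular points therefore has at least $cm^{d-1}$ elements. Lemma 2.3 gives as many polynomials $p_i\in\Pi_{(2d+4)m}$ and disjoint sets $U_i$, with $\|p_i\|\le1$ and $\|\nabla p_i\|_{U_i}\ge cm^2$. For $n\ge(2d+4)m$ we conclude that $M_n\ge cm^2$ and $H_n^2\ge\sum_iM_n(U_i)^2\ge cm^{d+3}$. □

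**Remark 2.5.** By rotational invariance, the Gaussian polynomial $P=S_n\xi$ satisfies $\mathbb E(\|\nabla P\|^2/\|P\|^2)=H_n^2/\dim\Pi_n$. Its root mean square Markov factor thus has exact order $n^{3/2}$ on every convex body.

## 3 Noise propagation near a cusp

In case (II) we cut $\Omega$ into the slabs
$$A_r=\{(s,z)\in\Omega:r/4<s\le r\},\qquad r\in\mathcal R=\{1,4^{-1},4^{-2},\dots\}.$$
In case (I) we put $\mathcal R=\{1\}$ and $A_1=\Omega$. The next two lemmas hold in both cases. They express the fact that on $A_r$ a polynomial of degree $n$ behaves like one of degree $m=n\sqrt r$.

**Lemma 3.1.** *If $r\in\mathcal R$, $m$ is dyadic and $n=m/\sqrt r$, then*
$$M_n(A_r)\le Cr^{-\kappa}m^2,\qquad H_n(A_r)\le Cr^{-\kappa}m^{(d+3)/2}.\tag{3.1}$$
*For every dyadic $n$,*
$$\sum_{r\le n^{-2}}H_n(A_r)^2\le Cn^{4\kappa},\qquad \sum_{r\in\mathcal R}M_n(A_r)^2\le Cn^{4\kappa}.\tag{3.2}$$

*Proof.* Case (I) is Lemma 2.2. In case (II), $A_1$ is a Lipschitz domain and $\|p\|_{A_1}\le\|p\|$, so Lemma 2.2 also gives (3.1) for $r=1$.

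Let $r\le1/4$. The map
$$\tilde p(u,v)=r^{(1+\kappa(d-1))/2}p(ru,r^\kappa v)\tag{3.3}$$
is an isometry of $L_2(\Omega)$ onto $L_2(\Omega^r)$, where $\Omega^r=\{0<u<1/r,\ |v|<u^\kappa\}$. Up to null sets, $A_r$ corresponds to $A_1$ and the tip $\{s\le r\}$ corresponds to $\Omega$. The norm of $\nabla p$ on any set is at most $r^{-\kappa}$ times the norm of $\nabla\tilde p$ on the corresponding set.

We need a bound for Taylor coefficients. In the orthonormal Legendre polynomial of degree $k$ on $(0,\tau)$, the coefficient of $t^j$ has modulus
$$\sqrt{\frac{2k+1}{\tau}}\ \frac{(k+j)!}{(k-j)!\,(j!)^2\tau^j},\qquad\text{and}\qquad\frac{(k+j)!}{(k-j)!}\le(k+1)^{2j}.$$
Expand $f=\sum c_{\mathbf j}t^{\mathbf j}\in\Pi_n$ in tensor products of these polynomials. The Cauchy–Schwarz inequality gives
$$|c_{\mathbf j}|\le\frac{\Lambda^{|\mathbf j|+d/2}}{(\mathbf j!)^2}\,\|f\|_{(0,\tau)^d},\qquad\Lambda=\frac{(n+1)^2}{\tau}.\tag{3.4}$$

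Introduce coordinates by $u=1+t_1+\dots+t_d$ and $v=(t_2,\dots,t_d)$; the Jacobian is $1$. For $\tau=1/(2dr)$ the cube $(0,\tau)^d$ lies in $\Omega^r$, because $|v|<u\le u^\kappa$ and $u<1/r$ there. For this cube $\Lambda\le8dm^2$.

Let $f_j$ be the part of $\tilde p$ that is homogeneous of degree $j\ge1$ in $t$. Since $\sum_{|\mathbf j|=j}1/\mathbf j!=d^j/j!$, inequality (3.4) implies
$$\sup_\Omega\big(|f_j|+|\nabla f_j|\big)\le m^d\,\frac{(C_0m)^{2j}}{(j!)^2}\,\|p\|.$$
Fix an integer $J\ge6C_0$. As $j!\ge(j/3)^j$, the right-hand side is at most $m^d4^{-j}\|p\|$ for $j>Jm$. Summing over these $j$, we obtain a linear decomposition
$$\tilde p=Qp+Ep,\qquad Qp\in\Pi_{Jm},\qquad\sup_\Omega\big(|Ep|+|\nabla Ep|\big)\le C\|p\|.$$
In particular, $\|Qp\|_\Omega\le C\|p\|$.

At each point of $\Omega$ the functionals $p\mapsto\partial_iEp$ have norm at most $C$. Hence $\nabla E$, as a map into $L_2(\Omega)$, has Hilbert–Schmidt norm at most $C$. By Lemma 2.2 on the fixed domain $A_1$, the map $\nabla Q$ into $L_2(A_1)$ has operator norm at most $Cm^2$ and Hilbert–Schmidt norm at most $Cm^{(d+3)/2}$. This proves (3.1).

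For $r=n^{-2}$ we have $m=1$, and $Q$ takes values in the fixed space $\Pi_J$. Then $\nabla Q$ has bounded Hilbert–Schmidt norm into all of $L_2(\Omega)$. This proves the first bound in (3.2), which is trivial for $n=1$. The second follows from the first and (3.1), since $\sum_{r\ge n^{-2}}n^4r^{2-2\kappa}\le Cn^{4\kappa}$ for $\kappa>1$. □

**Lemma 3.2.** *For $r\in\mathcal R$ and an integer $m\ge1$ there are polynomials $p_i$ and disjoint sets $U_i\subset A_r$, between $cm^{d-1}$ and $m^{d-1}$ in number, such that*
$$\deg p_i\le Cm/\sqrt r,\qquad\|p_i\|\le1,\qquad\|\nabla p_i\|_{U_i}\ge cr^{-\kappa}m^2 .$$

*Proof.* In case (I), take the polynomials from the proof of Theorem 2.4, discarding some if necessary.

In case (II), use the variables (3.3) and the fixed set $G=\{0<u<49^2,\ |v|<u^\kappa\}$. The points $\zeta=(u_0,v_0)$ with $1/2\le u_0\le3/4$ and $|v_0|=u_0^\kappa$ form a compact smooth piece of $\partial G$. Lemma 2.3 applies to them with a common $\rho$ and with $e=(0,-v_0/|v_0|)$. Let $q$ be the resulting polynomial.

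By (3.4) on a fixed cube in $G$, the coefficients of $q$ are at most $C^m$. Hence
$$|q(u,v)|\le u^{C_1m}\qquad\text{for }u\ge49^2,\ |v|<u^\kappa .$$
We suppress this growth by a factor depending only on $u$.

Let $k=4/\sqrt r$, and let $t_*$ maximize $\Phi_k$ on $[0,1]$. We have $\Phi_k(t)\le\min\{k^2t,(k^2t)^{-1}\}$ and $\Phi_k(k^{-2})>1/7$, so $1/7\le k^2t_*\le7$. Put
$$g(u)=\Phi_k(t_*u/u_0)/\Phi_k(t_*).$$
For $0\le u\le1/r$ the argument of $\Phi_k$ lies in $[0,1]$, and thus
$$g(u_0)=1,\qquad0\le g(u)\le\min\{1,49/u\}.$$
The classical Markov inequality on $[0,1/r]$ gives $|g'|\le2r(2k)^2=128$. Therefore $g^m\ge1/2$ for $|u-u_0|\le1/(256m)$.

Fix an integer $J\ge2(C_1+\kappa d)$ and set $f=q\,g^{Jm}$. Its degree is at most $Cm/\sqrt r$. On $\Omega^r$ we have $|f|\le|q|$ for $u<49^2$. For $u\ge49^2$ we have $g\le u^{-1/2}$, and so $|f|\le u^{-\kappa d}$. Hence $\|f\|_{\Omega^r}\le C$. Moreover $\partial_ef=g^{Jm}\partial_eq$, so that
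$$\|\partial_ef\|_{G\cap B(\zeta,1/(256m))}\ge2^{-J}cm^2 .$$
Normalize $f$ and undo (3.3), which multiplies $v$-derivatives by $r^{-\kappa}$. To finish, let $\zeta$ run through a $1/m$-separated set of the required size. □

The two lemmas give the following counterpart of Theorem 2.4.

**Theorem 3.3.** *In case (II), for $n\ge2$, we have $M_n\asymp n^{2\kappa}$ and*
$$H_n^2\asymp\begin{cases}n^{d+3},&\kappa<(d+3)/4,\\ n^{d+3}\log n,&\kappa=(d+3)/4,\\ n^{4\kappa},&\kappa>(d+3)/4.\end{cases}$$

*Proof.* By monotonicity it suffices to consider dyadic $n$. Lemma 3.1 gives $M_n\le Cn^{2\kappa}$ and
$$H_n^2\le C\sum_{r\ge n^{-2}}r^{-2\kappa}(n\sqrt r)^{d+3}=Cn^{4\kappa}\sum_{m\le n,\ m\text{ dyadic}}m^{d+3-4\kappa}.$$
Apply Lemma 3.2 with $m=n\sqrt r$ for every $r\ge n^{-2}$. As in Theorem 2.4, it gives the reverse inequalities for $M_{Cn}$ and $H_{Cn}$. □

## 4 Error bounds in $L_2$

From now on $\Omega$ belongs to (I) or (II), and $\|y\|_\mu\le1$. Since $M_n\le Cn^{2\kappa}$ and $\mu>2\kappa$, the dyadic expansion of $y$ converges in the Sobolev space $H^1(\Omega)$. For dyadic $n'\ge n$ we have
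$$\|\nabla y-D_{n'}y\|_A\le b_n(A):=\sum_{k>n,\ k\text{ dyadic}}M_k(A)\,k^{-\mu}w_k,\tag{4.1}$$
where $w_k=k^\mu\|(S_k-S_{k/2})y\|$ and $\sum_kw_k^2\le4^\mu$.

We allow a different degree on each slab:
$$\Psi(y_\delta)=\sum_{r\in\mathcal R}\mathbf 1_{A_r}D_{n_r}y_\delta.\tag{4.2}$$
The degrees depend on a parameter $\eta\in(0,1]$. Let $N$ be the largest dyadic number not exceeding $\eta^{-1/\mu}$, and put
$$r_0=N^{-2},\qquad\theta=\frac{\mu}{2\mu+d-1}.$$
For $r<r_0$ take $n_r=N$. For $r\ge r_0$, let $m_r$ be the largest dyadic number not exceeding $(r/r_0)^\theta$, and take $n_r=m_r/\sqrt r$.

For $r\ge r_0$ we then have $n_r\le N$, and a direct calculation gives
$$n_r\asymp N(r/r_0)^{\theta-1/2},\qquad n_r^{-\mu}\asymp\eta\,m_r^{(d-1)/2}.\tag{4.3}$$
Since $\kappa_*=\theta(d+3)/2$, we also have
$$\varepsilon_r:=\eta\,r^{-\kappa}m_r^{(d+3)/2}\asymp\eta^\alpha(r/r_0)^{\kappa_*-\kappa}\asymp\eta^\beta r^{\kappa_*-\kappa}.\tag{4.4}$$
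Consequently $\max_r\varepsilon_r\asymp\eta^{\min(\alpha,\beta)}$ in both cases.

We bound the approximation error and the noise propagation error separately.

**Lemma 4.1.** *We have $\sum_rb_{n_r}(A_r)^2\le C\eta^{2\min(\alpha,\beta)}$.*

*Proof.* For $r\ge r_0$, (3.1) and (4.3) give
$$b_{n_r}(A_r)\le C\varepsilon_r\tau_r,\qquad\tau_r=\sum_{k>n_r}(n_r/k)^{\mu-2}w_k .$$
If $d\ge2$, then $\theta<1/2$, so by (4.3) each dyadic number equals $n_r$ for a bounded number of $r\ge r_0$. If $d=1$, there is only one slab. Convolution with a geometric sequence is bounded on $\ell_2$, and hence $\sum_r\tau_r^2\le C$.

For the slabs with $r<r_0$, Minkowski's inequality and (3.2) give
$$\Big(\sum_{r<r_0}b_N(A_r)^2\Big)^{1/2}\le C\sum_{k>N}k^{2\kappa-\mu}w_k\le C\eta^\alpha.\qquad\square$$

**Lemma 4.2.** *We have*
$$\sum_rH_{n_r}(A_r)^2\le C\eta^{-2}\sum_{r\ge r_0}\varepsilon_r^2,\qquad\sum_rM_{n_r}(A_r)^2\le C\eta^{-2}\sum_{r\ge r_0}\varepsilon_r^2m_r^{1-d}.$$

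*Proof.* For $r\ge r_0$ use (3.1). Smaller $r$ occur only in case (II). By (3.2) they contribute at most $CN^{4\kappa}=C\eta^{-2}\varepsilon_{r_0}^2$, and $m_{r_0}=1$. □

The lower bound uses a version of Assouad's argument [21] that requires no orthogonality.

**Lemma 4.3.** *Let $p_i$ be finitely many polynomials with $\|p_i\|\le1$ and $\delta^2\sum_i(1+\deg p_i)^{2\mu}\le1/4$. For any disjoint sets $U_i\subset\Omega$,*
$$(\mathcal E_\mu^{\rm wh})^2\ge c\,\delta^2\sum_i\|\nabla p_i\|_{U_i}^2 .$$

*Proof.* Let $y_\omega=\delta\sum_i\omega_ip_i$, with independent uniform signs $\omega_i$. The mean of $\|y_\omega\|_\mu^2$ is at most $1/4$. Hence the set $\mathcal G=\{\omega:\|y_\omega\|_\mu\le1\}$ has probability at least $3/4$. Let $\omega^i$ be $\omega$ with the $i$-th sign reversed. The event $\{\omega,\omega^i\in\mathcal G\}$ has probability at least $1/2$ and is invariant under this reversal.

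We have $\|y_\omega-y_{\omega^i}\|\le2\delta$. The two data distributions therefore satisfy $\int\min(d\mathbb P_\omega,d\mathbb P_{\omega^i})\ge c$. For every method $\Psi$, it follows that
$$\mathbb E_\omega\|\Psi-\nabla y_\omega\|_{U_i}^2+\mathbb E_{\omega^i}\|\Psi-\nabla y_{\omega^i}\|_{U_i}^2\ge c\,\delta^2\|\nabla p_i\|_{U_i}^2 .$$
Average over the event above and sum over $i$. The resulting left-hand side is at most twice the largest squared risk over $\mathcal G$. □

We can now prove the main result on known smoothness.

**Theorem 4.4.** *Let $\Omega$ belong to (I) or (II), and let $\mu>2\kappa$. Then (1.1) holds, and the order of $\mathcal E^{\rm wh}_\mu$ is attained by (4.2). In particular, white noise is free if and only if $d=1$ or $\kappa>\kappa_*$.*

*Proof.* **Part 1 (deterministic noise).** By (4.1), the error of $D_n$ for dyadic $n$ is at most $C(n^{2\kappa-\mu}+\delta n^{2\kappa})$. This is $O(\delta^\alpha)$ for $n\asymp\delta^{-1/\mu}$.

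For the lower bound, let $\eta$ be small and $n=\lfloor\eta^{-1/\mu}\rfloor-1$. Multiply a normalized extremal polynomial for $M_n$ by $\eta$. By Theorems 2.4 and 3.3, this gives a function $y$ with
$$\|y\|=\eta,\qquad\|y\|_\mu\le1,\qquad\|\nabla y\|\ge c\eta^\alpha.\tag{4.5}$$
For $\eta=\delta$, both $y$ and $-y$ are compatible with zero data. Hence $\mathcal E^{\rm det}_\mu\ge c\delta^\alpha$.

**Part 2 (white noise, upper bound).** By Lemmas 4.1 and 4.2, the squared risk of (4.2) is at most
$$C\eta^{2\min(\alpha,\beta)}+C(\delta/\eta)^2\sum_{r\ge r_0}\varepsilon_r^2 .$$
Call the case $d\ge2$, $\kappa=\kappa_*$ *critical*. Outside it, the sum has a single term or is geometric by (4.4), and we take $\eta=\delta$. In the critical case we take $\eta=\delta\sqrt L$. The sum then has $O(L)$ terms of order $\eta^{2\alpha}$, and the squared risk is $O(\eta^{2\alpha})$.

**Part 3 (white noise, lower bound).** Let $\mathcal S$ be a set of indices $r\ge r_0$. Collect the polynomials of Lemma 3.2 for the pairs $(r,m_r)$ with $r\in\mathcal S$. By (4.3),
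$$\delta^2\sum_i(1+\deg p_i)^{2\mu}\le C\delta^2\sum_{r\in\mathcal S}m_r^{d-1}n_r^{2\mu}\le C(\delta/\eta)^2|\mathcal S|.$$
If this is at most $1/4$, Lemma 4.3 gives
$$(\mathcal E^{\rm wh}_\mu)^2\ge c(\delta/\eta)^2\sum_{r\in\mathcal S}\varepsilon_r^2 .$$
Let $J$ be a large constant. Outside the critical case, take $\eta=J\delta$ and let $\mathcal S$ consist of one index maximizing $\varepsilon_r$. In the critical case, take $\eta=J\delta\sqrt L$ and all $r\ge r_0$, so that $|\mathcal S|\asymp L$. In both cases (4.4) gives the required bound. □

**Remark 4.5.** If $\kappa\ge(d+3)/4$ in case (II), white noise is free for all $\mu>2\kappa$. If $1<\kappa<(d+3)/4$, it is free exactly in the nonempty range
$$2\kappa<\mu<\frac{2\kappa(d-1)}{d+3-4\kappa}.$$

## 5 Adaptation to unknown smoothness

We choose the degree on each slab by a balancing rule in the form of Goldenshluger and Lepski [10]. The thresholds keep the Hilbert–Schmidt and operator norms separate, as in [19].

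Let $\mathcal N$ be the set of dyadic numbers not exceeding $1/\delta$. Put
$$T^2=2\log\Big(2+\sum_{n\in\mathcal N}H_n^2\Big),\qquad\lambda_r(n)=H_n(A_r)+T\,M_n(A_r).$$
Theorems 2.4 and 3.3 imply $T\le C\sqrt L$. Define
$$\Delta_r(n)=\max_{n'\in\mathcal N,\ n'\ge n}\big(\|D_{n'}y_\delta-D_ny_\delta\|_{A_r}-2\delta\lambda_r(n')\big)_+ .$$
Let $n_r^+$ be the smallest minimizer of $\Delta_r(n)+2\delta\lambda_r(n)$ over $\mathcal N$. Let $\Psi^+$ be the method (4.2) with the degrees $n_r^+$. Its construction uses only $\Omega$, $\delta$ and the data.

**Theorem 5.1.** *Let $\Omega$ belong to (I) or (II). For every $\mu>2\kappa$,*
$$\sup_{\|y\|_\mu\le1}\big(\mathbb E\|\nabla y-\Psi^+(y_\delta)\|^2\big)^{1/2}\le C\big(\delta^\beta+(\delta\sqrt L)^\alpha\big).$$

*Proof.* **Part 1 (an oracle inequality).** Put $Z_r=\max_{n\in\mathcal N}(\|D_n\xi\|_{A_r}-\lambda_r(n))_+$. The norm $\|D_n\xi\|_A$ is an $M_n(A)$-Lipschitz function of a standard Gaussian vector, and its mean is at most $H_n(A)$. Gaussian concentration [4, Theorem 5.6] gives
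$$\mathbb P\{\|D_n\xi\|_A>H_n(A)+tM_n(A)\}\le\exp(-t^2/2),\qquad t>0.$$
Integrating this tail and using $\sum_rM_n(A_r)^2\le H_n^2$, we find
$$\sum_r\mathbb EZ_r^2\le2\exp(-T^2/2)\sum_{n\in\mathcal N}\sum_rM_n(A_r)^2\le2.\tag{5.1}$$

Fix $n\in\mathcal N$. By (4.1) and the monotonicity of $\lambda_r$, we have $\Delta_r(n)\le2b_n(A_r)+2\delta Z_r$. The norm $\|D_{n_r^+}y_\delta-D_ny_\delta\|_{A_r}$ is at most $\Delta_r(n_r^+)+2\delta\lambda_r(n)$ if $n_r^+\le n$. Otherwise it is at most $\Delta_r(n)+2\delta\lambda_r(n_r^+)$. By the definition of $n_r^+$, both quantities are at most $2\Delta_r(n)+4\delta\lambda_r(n)$. Hence
$$\|\nabla y-D_{n_r^+}y_\delta\|_{A_r}\le5\big(b_n(A_r)+\delta\lambda_r(n)+\delta Z_r\big).\tag{5.2}$$

**Part 2 (choice of the oracle).** For $\delta\le\eta\le1$ the degrees $n_r$ of Section 4 belong to $\mathcal N$. Insert them in (5.2), square, and sum over $r$. By (5.1) and Lemmas 4.1 and 4.2, the squared risk is at most a constant times
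$$\eta^{2\min(\alpha,\beta)}+(\delta/\eta)^2\sum_{r\ge r_0}\varepsilon_r^2\big(1+Lm_r^{1-d}\big)+\delta^2.\tag{5.3}$$

If $\kappa\ge\kappa_*$, take $\eta=\delta\sqrt L$. Then $\varepsilon_r\le C\eta^\alpha$, there are $O(L)$ terms, and $\sum_rm_r^{1-d}\le C$. So (5.3) is $O(\eta^{2\alpha})$.

If $\kappa<\kappa_*$, then $d\ge2$, and we take $\eta=\delta$. By (4.4), $\sum_r\varepsilon_r^2\le C\delta^{2\beta}$. With $\gamma=\min\{2(\kappa_*-\kappa),\theta(d-1)\}>0$, we also have
$$\varepsilon_r^2m_r^{1-d}\le C\delta^{2\beta}r^{\gamma}(r_0/r)^{\gamma}=C\delta^{2\beta}r_0^\gamma .$$
Since $L^2r_0^\gamma\to0$, expression (5.3) is $O(\delta^{2\beta})$. □

The matching lower bound uses the change of measure argument of Lepskii [14] and Brown and Low [5].

**Theorem 5.2.** *Let $\Omega$ belong to (I) or (II), and let $\mu>2\kappa$. Suppose that methods $\Psi_\delta$ have root mean square error $O(\delta^\gamma)$ at $y=0$, for some $\gamma>\alpha$. Then, with $c$ depending also on $\gamma$,*
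$$\sup_{\|y\|_\mu\le1}\big(\mathbb E\|\nabla y-\Psi_\delta(y_\delta)\|^2\big)^{1/2}\ge c\,(\delta\sqrt L)^\alpha .$$

*Proof.* Take $y$ from (4.5) with $\eta=\delta\sqrt{(\gamma-\alpha)L}$. The likelihood ratio $d\mathbb P_y/d\mathbb P_0$ has second moment $\exp(\eta^2/\delta^2)=\delta^{\alpha-\gamma}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E_y\|\Psi_\delta\|\le C\delta^{\gamma}\delta^{(\alpha-\gamma)/2}=o(\delta^\alpha).$$
Therefore $\mathbb E_y\|\nabla y-\Psi_\delta\|\ge c\eta^\alpha-o(\delta^\alpha)$. □

**Corollary 5.3.** *Let $\Omega$ belong to (I) or (II), and let $\mu>2\kappa$. Exactly one of the following holds.*

*(a) White noise is free. Every method of optimal order on the unit ball of some $W_2^{\mu'}$, $\mu'>\mu$, then loses at least the factor $cL^{\alpha/2}$ on the unit ball of $W_2^\mu$. The method $\Psi^+$ loses at most $CL^{\alpha/2}$.*

*(b) We have $\mathcal E^{\rm wh}_\mu/\mathcal E^{\rm det}_\mu\to\infty$, and $\Psi^+$ attains the order of $\mathcal E^{\rm wh}_\mu$ without knowing $\mu$.*

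*Proof.* If $d=1$ or $\kappa>\kappa_*$, then $\alpha\le\beta$. Both exponents increase strictly with $\mu$. By (1.1), a method of optimal order for $\mu'$ therefore satisfies the hypothesis of Theorem 5.2. Together with Theorem 5.1, this gives (a). Otherwise $d\ge2$ and $\kappa\le\kappa_*$, and (b) follows by comparing (1.1) with (1.2). □

**Remark 5.4.** The interval falls under (a). On the unit ball of $W_2^\mu$, the factor $L^{1/2}$ of [16, Theorem 3.3] can thus be lowered to $L^{(\mu-2)/(2\mu)}$, and no further.

## 6 The relation to truncation at a fixed degree. Examples

The method of [16] uses one degree on the whole domain. On mild cusps this is not enough.

**Proposition 6.1.** *Let $\Omega$ belong to (I) or (II), and let $\mu>2\kappa$. Then*
$$\inf_{n\ge1}\sup_{\|y\|_\mu\le1}\big(\mathbb E\|\nabla y-D_ny_\delta\|^2\big)^{1/2}\asymp\inf_{n\ge1}\big(n^{2\kappa-\mu}+\delta H_n\big).$$
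*This is the optimal order in case (I), and in case (II) with $\kappa>(d+3)/4$. In case (II) with $\kappa<(d+3)/4$, the exponent of $\delta$ is*
$$\frac{\mu-2\kappa}{\mu-2\kappa+(d+3)/2}<\min(\alpha,\beta).$$

*Proof.* The squared risk equals $\|\nabla y-D_ny\|^2+\delta^2H_n^2$. The upper bound follows from (4.1) with dyadic $n$.

For the lower bound, let $p\in\Pi_{Jn}$ with $\|p\|=1$ be extremal for $M_{Jn}$. For a large constant $J$,
$$\|\nabla p-D_np\|\ge M_{Jn}-M_n\ge cn^{2\kappa},\qquad\|p\|_\mu\le Cn^\mu .$$
So the worst approximation error is at least $cn^{2\kappa-\mu}$. It remains to insert Theorems 2.4 and 3.3. The displayed exponent is less than $\alpha$ because $2\kappa<(d+3)/2$, and less than $\beta$ because $\kappa>1$. □

Table 1 lists the resulting orders for $\mu=4$. In the plane this gives $\kappa_*=10/9$.

| Domain | Deterministic noise | White noise | White noise, $\mu$ unknown | White noise, fixed degree |
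|---|---|---|---|---|
| Interval | $\delta^{1/2}$ | $\delta^{1/2}$ | $(\delta\sqrt L)^{1/2}$ | $\delta^{1/2}$ |
| Planar convex body | $\delta^{1/2}$ | $\delta^{4/9}$ | $\delta^{4/9}$ | $\delta^{4/9}$ |
| Planar cusp, $\kappa=10/9$ | $\delta^{4/9}$ | $(\delta\sqrt L)^{4/9}$ | $(\delta\sqrt L)^{4/9}$ | $\delta^{32/77}$ |
| Planar cusp, $\kappa=6/5$ | $\delta^{2/5}$ | $\delta^{2/5}$ | $(\delta\sqrt L)^{2/5}$ | $\delta^{16/41}$ |
| Planar cusp, $\kappa=3/2$ | $\delta^{1/4}$ | $\delta^{1/4}$ | $(\delta\sqrt L)^{1/4}$ | $\delta^{1/4}$ |

Table 1. Orders of accuracy on the unit ball of $W_2^4$.

The tangent balls in (I) were used only for lower bounds, so the upper bounds of case (I) hold on every bounded Lipschitz domain. We do not know whether the lower bounds hold in that generality.
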